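# The Complexity of Type Checking Closures in Contextual Type Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the explicit substitution calculus of Abel and Pientka, the entries of a substitution or meta-substitution carry no types, and the type checker handles only normal forms. We determine the cost of extending it to closures. In the calculus without λ-abstraction, normal forms can be checked in polynomial time. We show that, in this λ-free calculus, type checking is NP-complete for one ordinary closure built from normal forms and NEXPTIME-complete for nested ordinary closures. It is 2-NEXPTIME-complete if we add strict meta-substitutions, whose entries are normal first-order terms, other than variables, that use all their declared parameters. It is undecidable for a single meta-substitution in which one entry ignores its parameter. The lower bounds hold for closed terms over one fixed first-order signature, and they remain valid in the full calculus. There, an ordinary closure containing a single λ already gives undecidability, even if that λ is annotated with its domain.

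Keywords: Explicit substitutions, Meta-variables, Logical framework, Type checking, Lower bounds

## 1 Introduction

Implementations of dependent types delay substitutions and store them in closures. Abel and Pientka [4] give a calculus for doing so with the two classes of variables of contextual modal type theory [10]. Their evaluator and equality test work on closures. Their type checker takes only normal forms, in which every remaining substitution is attached to a meta-variable with a declared context. It is natural to ask whether this restriction can be lifted.

The obstacle lies in the two rules for extending a substitution:

$$
\frac{\Delta;\Gamma\vdash\sigma:\Psi\quad \Delta;\Psi\vdash A:\mathsf{type}\quad \Delta;\Gamma\vdash M:[\sigma]A}{\Delta;\Gamma\vdash(\sigma,M):\Psi,A}
\qquad
\frac{\Delta\vdash\theta:\Delta'\quad \Delta';\Psi\vdash A:\mathsf{type}\quad \Delta;[\![\theta]\!]\Psi\vdash M:[\![\theta]\!]A}{\Delta\vdash(\theta,M):\Delta',\Psi\triangleright A}
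$$

From $M$ a checker can hope to learn an instance of $A$. It must then recover $A$ itself. If $p:P\,z$, then in $[x:=z,\ y:=p]$ the type of $y$ may be $P\,x$ or $P\,z$. Such choices look harmless, but $A$ must be well-formed, and a dependent type may contain a proof. We will see that recovering $A$ can amount to searching for that proof.

Unannotated extension also occurs in presentations of Martin-Löf type theory [2]. Muñoz [9] avoids the difficulty by writing the type into each extension. The closest lower bound we know is Dowek's theorem that typability of pure λ-terms in λΠ is undecidable [8]; see also [5]. His proof obtains higher-order unification problems from the missing domains of λ-abstractions. It does not apply when abstractions are annotated or absent, and we know of no earlier complexity bounds for closures in those cases.

In this paper, we locate the problem in the substitutions themselves. For the calculus without λ we prove the following classification. Here $V$, $\nu$ and $\theta$ are normal, and strictness is defined in Section 2.2.

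| Expressions | Type checking |
|---|---|
| $V$ | polynomial time |
| $[\nu]V$, or $[\![\theta]\!]V$ with $\theta$ strict | NP-complete |
| arbitrary ordinary closures, no meta-closures | NEXPTIME-complete |
| arbitrary closures, all meta-substitutions strict | 2-NEXPTIME-complete |
| $[\![\theta]\!]V$ | undecidable |

All the lower bounds also hold for derivability in the full calculus. There, $[\nu]V$ becomes undecidable once $\nu$ may contain one λ, annotated or not. The upper bounds are proved only for derivability in the λ-free calculus.

One construction yields all the lower bounds. A substitution sends every tile of a tiling problem to the same constant, and so collapses every proof of tileability of a given size to the same term. Closures describe this term succinctly. Typing the substitution forces the checker to undo the collapse. For the proofs of tileability we use the overlapping squares of Dantsin and Voronkov [7].

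## 2 The Calculus: Closures, Values, and Normal Forms

The syntax of [4] is

$$
\begin{array}{lcl}
E,F,A,M&::=&\mathsf{kind}\mid\mathsf{type}\mid a\mid x_n\mid X_n\mid\Pi A.E\mid\lambda M\mid E\,M\mid[\sigma]E\mid[\![\theta]\!]E\\
\sigma&::=&{\uparrow^n}\mid(\sigma,M)\mid[\sigma]\sigma'\mid[\![\theta]\!]\sigma\\
\theta&::=&{\Uparrow^n}\mid(\theta,M)\mid[\![\theta]\!]\theta'.
\end{array}
$$

Constants $a$ are declared in a signature $\Sigma$. The variables $x_n$ and meta-variables $X_n$ are de Bruijn indices into $\Gamma$ and $\Delta$. A *phrase* is an expression, a substitution or a meta-substitution.

We usually write names. Thus $[x:=M,\ y:=N]E$ is the simultaneous binding $[\uparrow^0,M,N]E$, and $[\![X:=\vec y.M]\!]E$ is $[\![\Uparrow^0,M]\!]E$, where the *parameters* $\vec y$ name the context of $M$. In a context of length $l$, we write $X[N_1,\dots,N_k]$ for $[\uparrow^l,N_1,\dots,N_k]X$.

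### 2.1 Typing rules

The system consists of the rules of LF with unannotated λ, the two extension rules above, and

$$
\frac{\Delta;\Gamma\vdash\sigma:\Psi\quad\Delta;\Psi\vdash E:F}{\Delta;\Gamma\vdash[\sigma]E:[\sigma]F}
\qquad
\frac{\Delta\vdash\theta:\Delta'\quad\Delta';\Gamma\vdash E:F}{\Delta;[\![\theta]\!]\Gamma\vdash[\![\theta]\!]E:[\![\theta]\!]F}
$$

with analogous rules for kinds and compositions. The domain of a shift by $n$ is its context without the last $n$ declarations. A meta-variable declared as $\Psi\triangleright A$ has type $A$ in the context $\Psi$.

Definitional equality $\equiv$ is the typed congruence generated by β, η, and the laws that compose substitutions, push them inward and look up variables. It also includes the extensionality laws ${\uparrow^n}\equiv({\uparrow^{n+1}},x_{n+1})$ and ${\Uparrow^n}\equiv({\Uparrow^{n+1}},X_{n+1})$. We take these rules from [4, §2], with evident misprints corrected. We allow a context, meta-context or domain to be replaced by a well-formed, definitionally equal one. This is implicit in [4], for instance in the law $[\![\Uparrow^0]\!]E\equiv E$.

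The *λ-free calculus* is obtained by deleting λ and the rules that mention it. In both calculi we use two properties from [4, §2.3].

- *Inversion.* A typing derivation ends with the rule for the outermost constructor, followed by conversions.
- *Validity.* The contexts and the classifier (other than $\mathsf{kind}$) of a derivable judgment are well-formed, and both sides of a derivable equation are well-typed.

### 2.2 Values

We interpret phrases by untyped de Bruijn terms in which $\Pi$, $\mathsf{type}$ and $\mathsf{kind}$ are constants. Let $\mu=(\mu_1,\mu_2,\dots)$ be a sequence of such terms. We write $t\{\rho\}$ for the result of substituting the sequence $\rho$ for the free indices of $t$. Define

$$
X_n^\mu=\mu_n,\qquad(\Pi A.E)^\mu=\Pi\,A^\mu\,(\lambda E^\mu),\qquad([\sigma]E)^\mu=E^\mu\{\sigma^\mu\},\qquad([\![\theta]\!]E)^\mu=E^{\theta^\mu},
$$

and proceed homomorphically on the other expressions. Substitutions and meta-substitutions denote sequences. We put $({\uparrow^n})^\mu=(x_{n+1},x_{n+2},\dots)$ and $({\Uparrow^n})^\mu=(\mu_{n+1},\mu_{n+2},\dots)$. Extension by $M$ puts $M^\mu$ in front, and closures are treated as for expressions.

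In the λ-free calculus, a *normal* expression is built from sorts, constants, variables, application, $\Pi$, and forms $X[V_1,\dots,V_k]$. A normal substitution or meta-substitution is a shift followed by normal entries.

Given $\Delta$, let $\mu_\Delta$ send each $X$ with $k$ parameters to $X\,x_k\cdots x_1$, where $X$ is regarded as a constant. For a λ-free $E$ that is well-typed in $\Delta$, the term $E^{\mu_\Delta}$ can be read as a normal expression. We call it the *value* $\lfloor E\rfloor$. Sizes and heights refer to syntax trees in which $X[\dots]$ is one node with $k$ children.

An entry $\vec y.M$ of a meta-substitution is *strict* if $M$ is λ-free and normal, $M$ is not a variable, every parameter occurs in $M$, and no parameter is applied to an argument. This is a first-order relative of the strictness of Pfenning and Schürmann [11]. A meta-substitution is strict if all its entries are. In problems about strict meta-substitutions, the input lists the parameters of each entry, as in [10], but not their types. Derivations must respect these lists.

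### 2.3 Properties

**Lemma 1 (Invariance).** *If $E\equiv E'$ is derivable, then $E^\mu=_{\beta\eta}E'^\mu$ for every $\mu$. If it is derivable in the λ-free calculus, then $E^\mu=E'^\mu$. The same holds componentwise for substitutions and meta-substitutions.*

*Proof.* By induction on the derivation. Each law other than β and η becomes an identity between terms or sequences. ∎

**Lemma 2 (Evaluation).** *In the λ-free calculus, $\Delta;\Gamma\vdash E:F$ implies $\Delta;\Gamma\vdash E\equiv\lfloor E\rfloor:F$. Hence two expressions with the same classifier are definitionally equal exactly when their values coincide.*

*Proof.* We show that every well-typed phrase equals a normal one. Whenever we apply a law, inversion supplies its premises and conversion restores the classifier.

1. The identity and extensionality laws expand a shift into a full list, and a bare meta-variable into $X[\vec y]$.
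2. For normal $\nu$ and $V$, we normalize $[\nu]V$ by induction on $V$, using the propagation, composition and lookup laws. We treat terms first, since passing under a $\Pi$ requires shifting the entries of $\nu$.
3. For normal $\theta$ and $V$, we normalize $[\![\theta]\!]V$ by induction on $V$. At $X[\vec U]$, lookup and the induction hypothesis leave an ordinary closure of normal phrases, which step 2 handles.
4. Closures of normal substitutions and meta-substitutions are normalized entry by entry.

The claim follows by induction on the phrase and congruence. A normal expression is its own value, so by Lemma 1 the result is $\lfloor E\rfloor$. ∎

**Lemma 3 (Normal forms).** *In the λ-free calculus, let $\Sigma,\Delta,\Gamma$ be normal and well-formed.*

1. *A normal expression has at most one normal classifier. It can be found, if it exists, in polynomial time.*
2. *Let $V$ be a well-typed normal expression whose head is a constant, variable or meta-variable with a declaration of size $s$. Then the classifier of $V$ and the types of the arguments of its head have size at most $s\cdot\mathrm{size}(V)$.*

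*Proof.* By inversion and Lemma 2, these classifiers are parts of the declaration of the head, instantiated with the arguments. In $X[\vec U]$, the domain of the substitution must be the declared context of $X$. So a recursive check makes no choices and compares only expressions of polynomial size. ∎

## 3 Tilings as Typing Problems

### 3.1 Tilings

A *tiling system* $\mathcal S$ consists of a finite set $\mathcal A$ of tiles, a set $\mathcal B\subseteq\mathcal A^4$ of $2\times2$ blocks, and tiles $\alpha,\omega$. We assume that every tile other than $\alpha$ and $\omega$ occurs in some block. A *solution of order* $m\ge1$ is a $2^m\times2^m$ array of tiles such that all its $2\times 2$ blocks of adjacent cells lie in $\mathcal B$, its top left tile is $\alpha$, and its bottom right tile is $\omega$.

**Lemma 4 (Machines).** *From a nondeterministic one-tape Turing machine $N$ and a word $w$, one can compute in polynomial time a tiling system with the following properties.*

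1. *If it has a solution of any order, then $N$ accepts $w$.*
2. *If $N$ accepts $w$ within $t$ steps, then it has a solution of every order $m$ with $2^m\ge t+|w|+3$.*

*Proof.* This is the usual tableau construction. We assume, as is standard, that $N$ never moves left of its first cell, has a deterministic first step, and idles after accepting.

A tile records a symbol, a mark, a bit and an index. The mark is *left*, *right*, or a transition reading that symbol. In the last case, the bit says whether the source state of the transition is accepting. The blocks enforce three conditions.

- Horizontally adjacent tiles have the same bit. Their marks are (left, left), (left, transition), (transition, right) or (right, right). So each row has at most one head.
- A tile with index $j\ge1$ carries the $j$-th symbol of $w$, or a blank if $j=|w|+1$. Its right neighbor has index $\min(j+1,|w|+1)$. A tile below another has index $0$.
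- Symbols are copied downward, except at a transition. The transition determines the symbol below it and the position and state of the head in the next row.

Let $\alpha$ be the initial head tile, with index $1$. Let $\omega$ be the blank tile marked *right* with the accepting bit and index $0$.

In a solution, induction shows that row $i$ has its head in a column at most $i$ and displays a configuration reached in $i-1$ steps. The tile $\omega$ makes the last row accepting. Conversely, an accepting run fills every square of the stated size. ∎

### 3.2 The signature

The following signature $\Sigma_0$ is used for all tiling systems. Variables without a displayed type range over $\iota$.

$$
\begin{array}{ll}
\iota:\mathsf{type}&z:\iota\\
T:\iota\to\iota\to\iota\to\mathsf{type}&q:\iota\to\iota\to\iota\to\iota\to\iota\\
G,\,C:\iota\to\iota\to\mathsf{type}&b:T\,(q\,z\,z\,z\,z)\,z\,z\\
W:\Pi u\,v.\ G\,u\,v\to C\,u\,v\to\mathsf{type}\qquad&c:C\,z\,z
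\end{array}
$$

$$
\begin{array}{l}
\mathsf{fin}:\Pi x\,u\,v.\ T\,x\,u\,v\to G\,u\,v\\
\mathsf{in}:\Pi u\,v.\ \Pi g{:}G\,u\,v.\ \Pi e{:}C\,u\,v.\ W\,u\,v\,g\,e\\
\mathsf{out}:\Pi u\,v.\ \Pi g{:}G\,u\,v.\ \Pi e{:}C\,u\,v.\ W\,u\,v\,g\,e\to\iota\\
\mathsf{pin}_T:\Pi x\,u\,v.\ T\,x\,u\,v\to\iota\to\iota\\
\mathsf{pin}_G:\Pi u\,v.\ G\,u\,v\to\iota\to\iota\\
\mathsf{pin}_C:\Pi u\,v.\ C\,u\,v\to\iota\to\iota
\end{array}
$$

There is one more constant. It takes sixteen arguments $x_{ij}$ with $1\le i,j\le4$, and eighteen arguments $u_{ij},v_{ij}$ with $1\le i,j\le3$. Writing $Q_{ij}=q\;x_{i,j}\;x_{i,j+1}\;x_{i+1,j}\;x_{i+1,j+1}$, we declare

$$
\mathsf{step}:\Pi\vec x\,\vec u\,\vec v.\ T\,Q_{11}\,u_{11}\,v_{11}\to\cdots\to T\,Q_{33}\,u_{33}\,v_{33}\to T\,(q\,Q_{11}\,Q_{13}\,Q_{31}\,Q_{33})\,u_{11}\,v_{33},
$$

with one premise for each of the nine $Q_{ij}$. Every argument of every constant has atomic type, so $\Sigma_0$ is first-order.

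Given a system $\mathcal S$, introduce a variable $t_r$ for each tile $r$. The *code* $\langle H\rangle$ of a $1\times1$ array is the variable of its tile. The code of a larger array of side $2^m$ is $q$ applied to the codes of its quadrants. The type $T\,x\,u\,v$ is meant to say that $x$ codes a correctly tiled square with corners $u$ and $v$.

Put $G^\circ=G\,t_\alpha\,t_\omega$ and $C^\circ=C\,t_\alpha\,t_\omega$. Let $\Theta$ be the context

$$
(t_r:\iota)_{r\in\mathcal A},\qquad(b_B:T\,\langle B\rangle\,t_{r_1}\,t_{r_4})_{B=(r_1,r_2,r_3,r_4)\in\mathcal B},\qquad c':C^\circ.
$$

The *collapse* $\kappa$ is the list of bindings $t_r:=z$, $b_B:=b$ and $c':=c$.

To describe collapsed proofs, we use the abbreviations

$$
\mathsf{next}(x)=q\,x\,x\,x\,x,\qquad\mathsf{lift}(x,p)=\mathsf{step}\ \underbrace{x\cdots x}_{16}\ \underbrace{z\cdots z}_{18}\ \underbrace{p\cdots p}_{9}.
$$

If $p:T\,\mathsf{next}(x)\,z\,z$, then $\mathsf{lift}(x,p):T\,\mathsf{next}(\mathsf{next}(x))\,z\,z$. Define

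$$
z_0=z,\quad z_{i+1}=\mathsf{next}(z_i),\qquad d_1=b,\quad d_{i+1}=\mathsf{lift}(z_{i-1},d_i),\qquad g_m=\mathsf{fin}\,z_m\,z\,z\,d_m.
$$

Then $d_m:T\,z_m\,z\,z$ and $g_m:G\,z\,z$.

**Lemma 5 (Collapse).** *A solution $H$ of order $m$ gives a normal term $g_H$ with $\cdot;\Theta\vdash g_H:G^\circ$ and $\lfloor[\kappa]g_H\rfloor=g_m$.*

*Proof.* For each subsquare $K$ of side $2^i$, $i\geq1$, we construct $d_K:T\,\langle K\rangle\,t_r\,t_s$ that collapses to $d_i$. Here $r$ and $s$ are the top left and bottom right tiles of $K$.

For $i=1$, take $b_K$. For $i>1$, cut $K$ into sixteen squares of side $2^{i-2}$. Apply $\mathsf{step}$ to their codes, and to the corners and terms of the nine overlapping squares of side $2^{i-1}$. This collapses to $\mathsf{lift}(z_{i-2},d_{i-1})=d_i$.

Finally, put $g_H=\mathsf{fin}\,\langle H\rangle\,t_\alpha\,t_\omega\,d_H$. ∎

**Lemma 6 (Succinct descriptions).** *In the λ-free calculus there are closed terms of type $G\,z\,z$, computable in time polynomial in their size, as follows.*

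1. *The normal term $g_m$ has size $2^{O(m)}$.*
2. *A term of size $O(m)$, with ordinary closures only, has value $g_m$.*
3. *A term of size $O(n)$, with strict meta-substitutions, has value $g_{2^n+1}$.*

*Proof.* Item 1 follows from the recurrences. For item 2, take

$$
[x:=z,\ p:=b]\ \ [x:=\mathsf{next}(x),\ p:=\mathsf{lift}(x,p)]^{m-1}\ \ (\mathsf{fin}\ \mathsf{next}(x)\ z\ z\ p),
$$

where the exponent denotes nesting. Each closure declares $x:\iota$ and $p:T\,\mathsf{next}(x)\,z\,z$. Each repeated closure takes $(z_{i-1},d_i)$ to $(z_i,d_{i+1})$.

For item 3 we use repeated squaring, as in non-linear tree grammars [6]. Put

$$
\begin{aligned}
\theta_0&=(Z:=x.\,\mathsf{next}(x),\ \ D:=x\,p.\,\mathsf{lift}(x,p)),\\
\theta_1&=(Z:=x.\,Z[Z[x]],\ \ D:=x\,p.\,D[Z[x],D[x,p]]),
\end{aligned}
$$

and take $[\![\theta_0]\!]\,[\![\theta_1]\!]^n\,(\mathsf{fin}\ \mathsf{next}(Z[z])\ z\ z\ D[z,b])$. All entries are strict. Each meta-closure declares

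$$
Z:(x{:}\iota)\triangleright\iota,\qquad D:(x{:}\iota,\ p{:}T\,\mathsf{next}(x)\,z\,z)\triangleright T\,\mathsf{next}(Z[x])\,z\,z.
$$

Under these declarations, $D[Z[x],D[x,p]]$ has type $T\,\mathsf{next}(Z[Z[x]])\,z\,z$, as required. After $j$ copies of $\theta_1$, the pair $(Z,D)$ is the $2^j$-fold iterate of $(\mathsf{next},\mathsf{lift})$. ∎

### 3.3 The closures

Let $V$ be the term $\mathsf{pin}_C\,t_\alpha\,t_\omega\,c'\,(f\,c'\,(y\,c'))$, wrapped in one application of $\mathsf{pin}_T\,\langle B\rangle\,t_{r_1}\,t_{r_4}\,b_B$ for each block $B=(r_1,r_2,r_3,r_4)$ in $\mathcal B$. The pins will fix the types of the variables of $\Theta$. For a closed term $M$, define

$$
E(M)=[\kappa,\ \ y:=\mathsf{in}\,z\,z\,M,\ \ f:=\mathsf{out}\,z\,z\,M]\ V.
$$

A second closure hides the size of the solution behind a constant function:

$$
\begin{aligned}
E_\infty&=[\kappa,\ \ k:=\lambda h.\,g_1,\ \ y:=\mathsf{in}\,z\,z\,g_1,\ \ f:=\mathsf{out}\,z\,z\,g_1,\ \ g':=g_1]\ V',\\
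V'&=\mathsf{pin}_G\,t_\alpha\,t_\omega\,g'\,(\mathsf{pin}_G\,t_\alpha\,t_\omega\,(k\,g')\,V).
\end{aligned}
$$

Both closures have a *meta-form*, written $\widehat E(M)$ and $\widehat E_\infty$. In it, the substitution becomes a meta-substitution and the bound variables become meta-variables. The meta-variable for $k$ has one parameter, its entry is $h.\,g_1$, and $k\,g'$ becomes $k[g'[\,]]$. The others have no parameters and are used in the form $X[\,]$. In particular, $\widehat E_\infty$ contains no λ.

**Theorem 7 (Completeness of the encoding).** *Let $\mathcal S$ have a solution of order $m$. Let $M:G\,z\,z$ be a closed term of the λ-free calculus with value $g_m$. Then, in the empty contexts:*

1. *$E(M)$, $\widehat E(M)$ and $\widehat E_\infty$ have type $\iota$ in the λ-free calculus.*
2. *$E_\infty$ has type $\iota$ in the full calculus.*

*Proof.* Let $H$ be the solution. For $E(M)$, choose the domain

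$$
\Theta,\qquad y:\Pi e{:}C^\circ.\ W\,t_\alpha\,t_\omega\,g_H\,e,\qquad f:\Pi e{:}C^\circ.\ W\,t_\alpha\,t_\omega\,g_H\,e\to\iota.
$$

It is well-formed by Lemma 5, and $V$ has type $\iota$ in it. By Lemmas 2 and 5, the collapse of each declared type equals the type of the corresponding entry.

For $E_\infty$, declare $k:G^\circ\to G^\circ$ after $\Theta$ and $g':G^\circ$ at the end, and replace $g_H$ by $k\,g_H$. The instance of $k\,g_H$ is $(\lambda h.\,g_1)\,g_m$, which equals $g_1$ by one β-step.

For the meta-forms, use the same declarations with empty contexts, except for $k:(h{:}G^\circ)\triangleright G^\circ$. The instance of $k[g_H]$ now has value $g_1$, so no β-step is needed. ∎

## 4 Soundness of the Encoding

We must exclude every other way of typing these closures, including derivations whose types contain β-redexes. We use a model over untyped terms, in the style of [3]. This avoids any appeal to normalization for the full calculus.

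### 4.1 A term model

Let $\Lambda$ be the set of closed untyped terms modulo βη. Besides $\Pi$, the sorts and the constants of $\Sigma_0$, we allow infinitely many further constants called *names*. These include the variables of Section 3.3. By the Church–Rosser theorem, two terms with constant heads are equal only if their heads and arguments agree.

Adjoin to $\mathcal S$ one extra tile, coded by $z$, and the block consisting of four copies of it. Call $(x,u,v)\in\Lambda^3$ *true* if $x$ codes an array of side $2^m$, $m\ge1$, all of whose blocks are allowed, and $u,v$ code its top left and bottom right tiles. Since blocks overlap, such an array uses either only the extra tile or only tiles of $\mathcal A$.

We define inductively a set $\mathcal T\subseteq\Lambda$ of types, each with a set $\mathrm{El}$ of elements.

| Type | Elements |
|---|---|
| $\iota$ | $\Lambda$ |
| $T\,x\,u\,v$ | $\Lambda$ if $(x,u,v)$ is true, otherwise $\emptyset$ |
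| $G\,u\,v$ | $\Lambda$ if some $(x,u,v)$ is true, otherwise $\emptyset$ |
| $C\,u\,v$ | $\Lambda$ if $(u,v)=(t_\alpha,t_\omega)$; $\{c\}$ if $(u,v)=(z,z)$; otherwise $\emptyset$ |
| $W\,u\,v\,g\,e$, provided $g\in\mathrm{El}(G\,u\,v)$ and $e\in\mathrm{El}(C\,u\,v)$ | $\Lambda$ |
| $\Pi\,A\,F$, provided $A\in\mathcal T$ and $F\,a\in\mathcal T$ for all $a\in\mathrm{El}(A)$ | all $f$ with $f\,a\in\mathrm{El}(F\,a)$ for all $a\in\mathrm{El}(A)$ |

The set $\mathcal K$ of kinds is generated from $\mathsf{type}$, with $\mathrm{El}(\mathsf{type})=\mathcal T$, by the last clause with $F\,a\in\mathcal K$. We put $\mathrm{El}(\mathsf{kind})=\mathcal K$. Injectivity of heads and induction show that $\mathrm{El}$ is single-valued. Note that $\mathrm{El}(G^\circ)$ is nonempty exactly when $\mathcal S$ has a solution.

Let $\rho$ be a sequence in $\Lambda$. The *denotation* of $E$ under $(\mu,\rho)$ is $E^\mu\{\rho\}$. The pair $(\mu,\rho)$ *satisfies* $\Gamma$ if the denotation of each variable lies in $\mathrm{El}$ of the denotation of its type. The sequence $\mu$ satisfies $\Delta$ if, for each declaration $X:\Psi\triangleright A$, the denotation of $X$ lies in $\mathrm{El}$ of the denotation of $A$ whenever $(\mu,\rho)$ satisfies $\Psi$. Declarations are shifted as usual.

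**Lemma 8 (Model).** *Suppose that $\Delta;\Gamma\vdash E:F$ over $\Sigma_0$ in the full calculus, that $\mu$ satisfies $\Delta$, and that $(\mu,\rho)$ satisfies $\Gamma$. Then $E^\mu\{\rho\}\in\mathrm{El}(F^\mu\{\rho\})$.*

*Proof.* We use induction on derivations and prove two further claims simultaneously. First, well-typed substitutions and meta-substitutions turn satisfying sequences into sequences that satisfy their domains. Second, each declared type denotes a member of $\mathcal T$ whenever the preceding declarations are satisfied.

Conversions follow from Lemma 1. The rules for $\Pi$, λ and application follow from the last clause of the table; the second claim supplies the domain for $\Pi$ and λ. The rules for variables, shifts, extensions and closures follow by unfolding denotations and satisfaction.

It remains to check that each constant belongs to its classifier. This is immediate from the table, except for $\mathsf{step}$. Suppose all nine triples $(Q_{ij},u_{ij},v_{ij})$ are true. Then every $x_{ij}$ codes an array. A code determines its array, and neighboring $Q_{ij}$ share arguments, so all sixteen arrays have the same size. Hence $q\,Q_{11}\,Q_{13}\,Q_{31}\,Q_{33}$ codes the array assembled from them.

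Any $2\times2$ block of this array meets at most two adjacent rows and two adjacent columns of the $x_{ij}$. It therefore lies within some $Q_{ij}$ and is allowed. The corners of the array are $u_{11}$ and $v_{33}$. ∎

### 4.2 Recovering a tiling

**Theorem 9 (Soundness of the encoding).** *If one of $E(M)$, $\widehat E(M)$, $E_\infty$, $\widehat E_\infty$ has a type in the empty contexts of the full calculus, then $\mathcal S$ has a solution. This holds whether or not the parameter lists of the meta-forms are prescribed.*

*Proof.* Suppose there is no solution, so that $\mathrm{El}(G^\circ)=\emptyset$. We first treat $E(M)$ and $E_\infty$, writing $M=g_1$ in the latter case.

By inversion, the substitution has a domain $\Psi$ in which the body is typable. Let each variable of $\Psi$ denote its own name. We apply inversion to the applications in the body, take denotations by Lemma 1, and use the injectivity of $\Pi$. This gives the following facts.

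- The types of $t_r$, $b_B$ and $c'$ have the denotations prescribed by $\Theta$. Indeed, each occurs as an argument of $q$ or of a pin.
- The type of $y$ denotes $\Pi\,C^\circ\,F$ for some $F$, because $y$ is applied to $c'$.
- In $E_\infty$, the type of $g'$ denotes $G^\circ$. The type of $k$ denotes $\Pi\,G^\circ\,F'$ for some $F'$, because $k$ is applied to $g'$.

So the declarations preceding $y$ are satisfied. Those of $t_r$, $b_B$ and $c'$ have $\mathrm{El}=\Lambda$, and that of $k$ is satisfied vacuously. The extension rule requires the type of $y$ to be well-formed in these declarations. Lemma 8 therefore gives $\Pi\,C^\circ\,F\in\mathcal T$. For a fresh name $e$ we have $e\in\mathrm{El}(C^\circ)$, and hence $F\,e\in\mathcal T$.

Let $(\cdot)^*$ replace the names preceding $y$ by the denotations of their entries. The extension rule also says that the entry $\mathsf{in}\,z\,z\,M$ has the instantiated type of $y$. By inversion and Lemma 1,

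$$
(F\,e)^*=W\,z\,z\,M'\,e,
$$

where $M'$ is the denotation of $M$. Every member of $\mathcal T$ has a constant head that $(\cdot)^*$ preserves. Thus $F\,e=W\,u\,v\,g\,e'$, where

$$
g\in\mathrm{El}(G\,u\,v),\qquad e'\in\mathrm{El}(C\,u\,v),\qquad e'^*=e.
$$

The second condition leaves two possibilities for $(u,v)$. If it is $(z,z)$, then $e'=c$, so $e'^*=c\neq e$. If it is $(t_\alpha,t_\omega)$, then $g\in\mathrm{El}(G^\circ)=\emptyset$. Both are impossible.

For the meta-forms, the body is typed in the empty ordinary context. By inversion, a use $X[\,]$ forces the context of $X$ to be empty. The use $k[g'[\,]]$ forces the context of $k$ to consist of one declaration, whose type equals that of $g'$.

Let $\mu$ send $k$ to $k\,x_1$ and every other meta-variable to its name. The facts above then hold for every $\rho$, with the fact about $k$ now saying that its parameter type denotes $G^\circ$. No $\rho$ satisfies the context of $k$, so its declaration is again satisfied vacuously. The rest of the argument is unchanged, with $k^*=\lambda h.\,g_1$. ∎

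## 5 The Complexity of Type Checking

### 5.1 Lower bounds

Hardness refers to polynomial-time many-one reductions.

**Theorem 10 (Lower bounds).** *Over the fixed signature $\Sigma_0$, deciding $\cdot;\cdot\vdash E:\iota$ in the full calculus is*

1. *NP-hard for λ-free $E=[\nu]V$ with $\nu,V$ normal, and for λ-free $E=[\![\theta]\!]V$ with $\theta,V$ normal and $\theta$ strict;*
2. *NEXPTIME-hard for λ-free $E$ without meta-variables or meta-substitutions;*
3. *2-NEXPTIME-hard for λ-free $E$ whose meta-substitutions are strict;*
4. *r.e.-complete for λ-free $E=[\![\theta]\!]V$ with $\theta,V$ normal, even if all entries are strict except for one that ignores its only parameter;*
5. *r.e.-complete for $E=[\nu]V$ without meta-variables, where $\nu,V$ are β-normal and closure-free and contain one λ in total.*

*Items 1–4 also hold in the λ-free calculus. Item 5 also holds if abstractions are annotated with their domains.*

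*Proof.* Given $N$ and $w$, construct $\mathcal S$ by Lemma 4. If any of our closures is typable, then $N$ accepts $w$, by Theorem 9 and Lemma 4(1).

For items 1–3, let $N$ run in time $t$, and choose $m$ with $2^m\ge t+|w|+3$. If $N$ accepts, Theorem 7 types $E(M)$ and $\widehat E(M)$ for any closed λ-free term $M:G\,z\,z$ with value $g_m$. It remains to find a short $M$.

- For polynomial $t$, take $m=O(\log|w|)$ and $M=g_m$.
- For exponential $t$, take $m$ polynomial and use Lemma 6(2).
- For doubly exponential $t$, take $m=2^n+1$ with $n$ polynomial and use Lemma 6(3).

For items 4 and 5, use $\widehat E_\infty$ and $E_\infty$. These do not depend on $m$, and they are typable exactly when $N$ accepts $w$. Derivability is clearly recursively enumerable.

In items 1–4, the positive instances have λ-free derivations, and the negative instances have no derivation even in the full calculus. So the reductions work for both calculi.

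Finally, annotate the abstraction in $E_\infty$ with $G\,z\,z$. The derivation in Theorem 7 respects this annotation. Conversely, erasing annotations turns any annotated derivation into one to which Theorem 9 applies. ∎

Every instance used here, positive or negative, evaluates to a well-typed term of type $\iota$. So a checker cannot decide these judgments by evaluating the closure and checking the result. Since $E\equiv E:\iota$ is derivable exactly when $E:\iota$ is, the same lower bounds hold for the equality judgment when typability is not promised.

**Corollary 11 (Annotations).** *Consider a checker that receives an instance together with an arbitrary certificate, and accepts some certificate exactly when the instance is derivable.*

1. *If it runs in polynomial time, it needs certificates of superpolynomial size on the class in Theorem 10(2). On the class in Theorem 10(3), their size is not bounded by $2^{n^{O(1)}}$, where $n$ is the size of the instance.*
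2. *If it always halts, no computable function bounds the size of the certificates it needs on the classes in Theorem 10(4) and 10(5).*

*Proof.* Otherwise we would have $\mathrm{NP}=\mathrm{NEXPTIME}$, or $\mathrm{NEXPTIME}=2\text{-}\mathrm{NEXPTIME}$, or a decision procedure for halting. The first two contradict the nondeterministic time hierarchy theorem [12]. ∎

### 5.2 Upper bounds

**Theorem 12 (Upper bounds).** *In the λ-free calculus, let $\Sigma,\Delta,\Gamma,F$ be normal, well-formed and part of the input. Deciding $\Delta;\Gamma\vdash E:F$ is*

1. *in NP if $E$ is $[\nu]V$ or $[\![\theta]\!]V$, with $\nu,\theta,V$ normal and $\theta$ strict;*
2. *in NEXPTIME if $E$ contains no meta-substitutions;*
3. *in 2-NEXPTIME if all meta-substitutions in $E$ are strict.*

*Together with Theorem 10, each of these problems is complete for its class.*

*Proof.* Let $n$ be the size of the input. By inversion, validity and Lemma 2, we may follow the syntax tree of $E$, replace all contexts and classifiers by their values, and replace conversion by syntactic comparison. Three kinds of data remain to be chosen:

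- the type $A$ at an extension $(\sigma,M)$;
- the declaration $\Psi\triangleright A$ at an extension $(\theta,M)$;
- the context $\Gamma'$ of the body of a meta-closure, whose instance must be the current context.

We guess these in normal form. Lemma 3 lets us check their well-formedness, and the entries of meta-substitutions, without further guesses. Conversely, Lemma 2 turns a successful check into a derivation. All contexts have length at most $n$, so it suffices to bound the sizes of the expressions involved.

*Root instances.* Take an expression at a node of the syntax tree, and carry out all the substitutions and meta-substitutions whose scope contains that node. We call the result its *root instance*. It lives in $\Delta$ and in $\Gamma$ extended by the variables of the enclosing $\Pi$'s. The domain of a substitution or meta-substitution has a root instance in the same way. For an entry of a meta-substitution, we carry out only the meta-substitutions and keep the parameters. Taking root instances preserves typing, by the closure rules and Lemma 2.

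It also never decreases the size of a normal expression. This is clear for ordinary substitutions. Replacing $X[\vec N]$ by an instance of a strict entry retains every $N_i$ and contributes at least one other node. Moreover, substituting strict entries into a strict entry gives a strict entry.

*Sizes of terms.* Suppose a phrase of length $\ell$ is evaluated with variables bound to terms of height at most $h$, and meta-variables bound to terms of height at most $H\ge1$. We claim that all values encountered have height at most $h+2^\ell H$. If there are no meta-substitutions, the bound is $h+\ell H$.

The proof is by induction on the phrase. A constructor adds one to the height, and a meta-variable adds at most $H$. An ordinary closure adds the increments of its two parts. For a meta-closure with parts of lengths $\ell_1$ and $\ell_2$, the entries have height at most $2^{\ell_1}H$, so the body has height at most $h+2^{\ell_1+\ell_2}H$.

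Every node has at most $n$ children. Hence the root instances of all subexpressions of $E$ have size at most $S$, where $S=2^{O(n\log n)}$ in case 2 and $S=2^{2^{O(n)}}$ in case 3. For $E=[\nu]V$, we can directly take $S=n^{O(1)}$.

*Sizes of types.* The declarations at the root, including those from enclosing $\Pi$'s, have size at most $n+S$.

Let $x:A$ occur in the context of a node or in the domain of a substitution. The root instance of $A$ is the type of the root instance of $x$. The latter is a root variable or the root instance of an entry. By Lemma 3(2) and monotonicity of size, $A$ has size at most $(n+S)S$. This bounds the first and third kinds of guess. The same argument bounds the classifier of every node.

Now let $\Psi\triangleright A$ be guessed for an entry $\vec y.M$. The root instance of $M$ is strict. Its head is therefore a constant or a meta-variable of $\Delta$, and every $y_i$ occurs as an argument of such a head. Lemma 3(2) bounds the root instances of $A$ and of every type in $\Psi$ by $(n+S)S$. Monotonicity gives the same bound for the guesses themselves.

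So all the data can be guessed and verified in time polynomial in $n+S$, aborting any substitution that exceeds the bound. This proves cases 2 and 3, and case 1 for $[\nu]V$.

For $[\![\theta]\!]V$, the entries are normal terms at the root. The preceding argument therefore bounds their declarations polynomially, and $\Gamma'$ is no larger than $\Gamma$. We check $V$ by Lemma 3. We then instantiate its classifier and compare the result with $F$, aborting if it becomes larger than $F$. ∎

## 6 Conclusion

We have shown what it costs to go beyond normal forms when type checking the calculus of Abel and Pientka. Without λ, one ordinary closure takes the problem from polynomial time to NP-completeness. Nesting ordinary closures adds one exponential, and strict meta-substitutions add a second. A single meta-substitution with one discarded parameter makes the problem undecidable. None of these effects needs a β-reduction, and no polynomial-size annotation scheme makes nested closures checkable in polynomial time.

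Two questions remain. Our upper bounds concern λ-free derivations, and transferring them to λ-free inputs in the full calculus requires a conservativity theorem that we have not proved. Also, our substitutions grow with the tiling system, and we leave open the complexity for substitutions with a bounded number of entries.
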